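# Under LWE, Adaptive Data Collection Can Make Well-Conditioned POMDPs Hard to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning to predict the observations of a POMDP from one adaptively collected trajectory. We work under the usual conditions for spectral estimation: the observation and transition matrices are well conditioned, and transition probabilities are bounded below. Prediction is then statistically easy, with cumulative squared error logarithmic in the horizon $T$ under every policy. We prove that it is computationally hard, assuming Learning with Errors (LWE) with binary secrets and polynomial modulus. For every polynomial-time predictor and every sufficiently large polynomial horizon, some deterministic belief-based policy keeps the average error above a fixed inverse polynomial. The hard models have polynomial size and inverse-polynomial conditioning constants, and the policy depends on the model. The bound holds even when all decision rules are logged. We also show how to avoid it. Given the observation matrix to an inverse-polynomial accuracy independent of $T$, a polynomial-time algorithm attains logarithmic error under every policy. Fixing the first $\mathrm{poly}\cdot\log T$ actions in advance is enough to obtain such an estimate.

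## 1 Introduction

Learning a Partially Observable Markov Decision Process (POMDP) is intractable in general, and rank conditions are the standard way to exclude the hard cases. For Hidden Markov Models (HMMs), singular instances can encode noisy parities [21], whereas well-conditioned instances are learned in polynomial time by spectral methods [1, 14, 21]. These methods extend to POMDPs when data come from a non-adaptive policy [26] or a stochastic memoryless one [4].

Most data produced by a controller are of neither kind. Xiong et al. [26] asked whether spectral methods can use samples from adaptive policies. Russo, Metelli and Restelli [23] proposed to pool moments over deterministic belief-based policies, and stated a recovery guarantee for the resulting estimator. We will see that their assumptions do not identify the parameters. However, they do allow the observations to be predicted accurately, because the likelihood remains valid under any policy. The remaining issue is computational: *Can any polynomial-time method, spectral or not, learn to predict a well-conditioned POMDP from adaptively collected data?*

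**Contributions.**

- We answer this question negatively in the worst case, under binary-secret LWE (Section 5). The hard instances satisfy all model assumptions of [23] with inverse-polynomial constants. The data come from a single deterministic belief-based policy, whose decision rules are shown to the learner.

- We give a polynomial-time algorithm with cumulative error $\mathrm{poly}\cdot\log T$ under every policy (Section 6). It requires a weakly revealing observation model, transition probabilities bounded below, and a coarse estimate of the observation matrix.

- When the transition matrices are also well conditioned, we obtain that estimate from any sequence of $\mathrm{poly}\cdot\log T$ actions fixed in advance. A short non-adaptive phase is thus statistically unnecessary, yet it makes the problem computationally tractable.

## 2 Preliminaries

We write $\sigma_S(\cdot)$ for the $S$-th singular value and $\mathbf 1$ for the all-ones vector. Stochastic matrices have columns summing to one. A *sign* is an element of $\{-1,+1\}$. A quantity is *negligible* if it is $n^{-\omega(1)}$.

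**Partially Observable MDP.** A POMDP has $S$ states, $A$ actions and $O$ observations. Its parameters are an initial distribution $\nu$, an observation matrix $\mathbb O\in\mathbb R^{O\times S}$ and transition matrices $\mathbb T_a\in\mathbb R^{S\times S}$. At step $t$, the hidden state emits $o_t\sim\mathbb O(\cdot|s_t)$, an action $a_t$ is selected, and $s_{t+1}\sim\mathbb T_{a_t}(\cdot|s_t)$. Rewards play no role here.

**Policies and Beliefs.** A policy selects $a_t$ from $(o_1,a_1,\dots,o_t)$ and private randomness. Let $\bar b_t$ and $b_t$ be the conditional laws of $s_t$ before and after $o_t$ is seen. The conditional law of $o_t$ is $p_t:=\mathbb O\bar b_t$. As functions of the history, these three vectors do not depend on the policy. A deterministic *belief-based* policy plays $a_t=\pi(b_t)$. The *decision rule* of a deterministic policy at step $t$ is the map from the possible values of $o_t$ to the resulting actions.

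**Learning with Errors.** An LWE sample with key $v\in\{0,1\}^n$ is a pair $(x,\langle v,x\rangle+e \bmod q)$, where $x\in\mathbb Z_q^n$ is uniform and $e\sim\chi$.

**Assumption 2.1 (Binary-Secret LWE).** There are a prime $600<q\le\mathrm{poly}(n)$ and a distribution $\chi$ on the integers in $[-q/300,q/300]$, with $\chi(0)\ge 9/q$, such that the following holds. For uniform $v$, polynomial-size circuits have negligible advantage in distinguishing polynomially many LWE samples from uniform pairs.

For a truncated discrete Gaussian $\chi$, this follows from standard LWE with polynomial modulus and polynomial modulus-to-noise ratio [22], by the reductions in [8, 20]. We round the probabilities of $\chi$ to $n$ bits, which has a negligible effect.

## 3 Related Works

**POMDP Learning.** Likelihood methods are sample efficient for weakly revealing POMDPs [18], but they require nonconvex optimization. Zhang et al. [27] convert likelihood guarantees into parameter recovery under coverage conditions on the policy. Golowich et al. [11] give a quasi-polynomial algorithm for episodic observable POMDPs, in which the learner chooses its own actions. Regret minimization with an exactly known observation matrix is studied in [24]. Our upper bound needs only an approximation of that matrix and places no condition on the policy.

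**Computational Lower Bounds.** Cryptographic hardness is classical for automata [16] and singular HMMs [21], where intermediate states are concealed from the learner. For HMMs, rank deficiency has been conjectured to account for the hard instances (see [15, Section 2.1]). The separation in [12] concerns block MDPs with very large observation spaces. To our knowledge, Theorem 5.1 is the first computational lower bound for prediction in tabular POMDPs whose matrices all have polynomial condition number.

**Borrowed Techniques.** Our reduction uses encryption of affine functions of an LWE key [3]. We extend it by randomized encodings, as in [2], using Barrington's theorem [5] and Kilian's randomization [17]. Correlation between a function of a linear form and a periodic LWE signal also underlies hardness results for halfspaces [10, 25]. Our algorithm is a form of pseudo-linear regression [19]. Its analysis combines the Online Newton Step [13] with relative-entropy contraction of filters [7].

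Table 1: Prediction under Assumptions 4.1–4.3. Here poly is polynomial in $S,A,O,1/\alpha,1/\epsilon$.

| Data collection | Side information | Time | Cumulative error |
|---|---|---|---|
| Any policy | None | Exponential | $\le\mathrm{poly}\cdot\log T$ (standard) |
| Worst-case belief-based policy | Decision rules | Polynomial | $\ge T/\mathrm{poly}$ for large polynomial $T$, under LWE |
| Any policy | Coarse estimate of $\mathbb O$ | Polynomial | $\le\mathrm{poly}\cdot\log T$ |
| Any policy after a short fixed prefix | None | Polynomial | $\le\mathrm{poly}\cdot\log T$ |

## 4 Problem Formulation

We use the model assumptions of [23], with invertibility in quantitative form.

**Assumption 4.1 (Weakly Revealing Condition).** $\sigma_S(\mathbb O)\ge\alpha$.

**Assumption 4.2 (Invertibility).** $\sigma_S(\mathbb T_a)\ge\alpha$ for every $a$.

**Assumption 4.3 (Positive Transitions).** Every entry of every $\mathbb T_a$ is at least $\epsilon$.

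Parameter recovery is impossible under these assumptions alone.

**Proposition 4.4.** *There are two POMDPs with $S=A=O=2$ that satisfy Assumptions 4.1–4.3 with positive constants, and whose observation matrices differ under every relabeling of states. One deterministic belief-based policy generates the same trajectory law in both, and plays each action with probability $1/2$ at every step.*

Hence Theorem 5.4 of [23] cannot give vanishing error for all the policies it covers. Its derivation takes the law of $o_t$ given $(s_t,a_t)$ to be $\mathbb O(\cdot|s_t)$, which fails in general when $a_t$ depends on $o_t$. The idea of pooling moments remains valid for actions fixed in advance, and we use it in Corollary 6.2.

**Learning Objective.** A predictor knows $S,A,O,\alpha,\epsilon$ and $T\ge2$. It watches the trajectory and outputs a distribution $\hat p_t$ before each observation. Its cumulative error is
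$$\mathcal E_T:=\sum_{t=1}^T\mathbb E\|\hat p_t-p_t\|_2^2 .$$
It is *efficient* if it runs in time polynomial in $S,A,O,1/\alpha,1/\epsilon,T$. This objective concerns only the histories that the policy produces, so it needs neither identifiability nor coverage. A standard mixture argument shows that it is statistically easy.

**Proposition 4.5.** *Some predictor has $\mathcal E_T=\mathcal O\big((AS^2+SO)\log(SOT)\big)$ for every POMDP and every policy.*

## 5 The Computational Lower Bound

**Theorem 5.1.** *Under Assumption 2.1, there is a polynomial $P$ with the following property. Fix any efficient predictor and any polynomial $T=T(n)\ge P(n)$. For all large $n$, there are*

- *a POMDP with $S,A,O\le P(n)$ that satisfies Assumptions 4.1–4.3 with $\alpha=\epsilon=1/P(n)$, and*
- *a deterministic belief-based policy,*

*for which*
$$\mathcal E_T\ge T/P(n).$$
*This holds even if the predictor receives the decision rule of step $t$ before it outputs $\hat p_t$.*

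The polynomial $P$ does not depend on $T$. Therefore, for every $c>0$, no efficient predictor can guarantee $\mathcal E_T\le\mathrm{poly}(S,A,O,1/\alpha,1/\epsilon)\,T^{1-c}$. The proof is in Appendix A. We describe its two parts below.

### 5.1 A Program That Resists Probing

Under Assumption 4.1, every observation gives a noisy unbiased reading of the state. A learner can try to reconstruct a hidden computation step by step, regressing each state on its estimate of the preceding one. We defeat this approach by making the unexplained part of the state grow from $2^{-n}$ to an inverse polynomial.

A *program* of length $H$ has disjoint finite sets of states, called layers $0,\dots,H$. It reads a word $w=(w_1,\dots,w_H)$ of integers. The symbol $w_j$ selects a stochastic matrix from layer $j-1$ to layer $j$. Our program has two starting distributions, called *inert* and *live*. Let $e_j(w)$ be the live distribution in layer $j$ minus the inert one.

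**Lemma 5.2.** *For each $v\in\{0,1\}^n$ there are a program and a distribution $\mathcal W_v$ on words with the properties below. The layers and alphabets have total size $\mathrm{poly}(n)$ and symbols are bounded by $\mathrm{poly}(n)$. These sets, and a distinguished state $u^*$ of layer $H$, do not depend on $v$.*

*(a) On all words, the inert probability of each state is at least $1/\mathrm{poly}(n)$. It is a polynomial of degree at most two in the symbols read, with coefficients bounded by $\mathrm{poly}(n)$.*

*(b) $\mathbb E_{w\sim\mathcal W_v}|e_H(w)(u^*)|\ge1/\mathrm{poly}(n)$ for large $n$.*

*(c) Let $\kappa\in[2^{-n},1/4]$ be a power of two. A* probe *at a state $u$ of layer $j$ draws $w\sim\mathcal W_v$. It returns $w_{\le j+1}$ (all of $w$ if $j=H$) and a sign $\ell$ of conditional mean $\kappa\,e_j(w)(u)$. A polynomial-size simulator, given $(u,\kappa)$ and fresh LWE samples with key $v$, reproduces this law up to negligible total variation. If it is given $u^*$ and uniform pairs instead, its sign is fair and independent of its word.*

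The construction, in Appendix D, stores a hidden sign $f$ with amplitude $\delta$. A block $h$ of symbols separates a fraction $m(h)$ of the mass, where $m$ is a secret quadratic. The program then reads a sign $\xi$ and subtracts $c\xi$ from the amplitude of that fraction.

We give $\xi$ correlation $c(2-D(h))/(\delta m(h))$ with $f$, where $D$ is the density of LWE samples relative to uniform pairs. The separated fraction is left with mean amplitude $c\xi(1-D(h))$, which no efficient test distinguishes from zero. However, $D$ is large where $m$ is smallest. Thus $\xi$ and $f$ are negatively correlated on average, and the subtraction increases $\delta$.

### 5.2 From the Program to a POMDP

We run this program alongside a public one that stores pairs of symbols. By property (a), an invertible observation matrix can cancel the inert distribution, so that only $e_j(w)$ and public quantities are visible.

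Two informative readings of the same run could reveal the key. Feedback prevents a second reading. After an informative observation, the policy plays an invertible action that either restarts the state or makes that observation pure noise. It then abandons the current word. Each word is therefore probed at most once, and property (c) applies.

## 6 Warm-Started Filter Learning

Suppose that we are given a stochastic matrix $\tilde{\mathbb O}$ whose entries are within $\eta$ of those of $\mathbb O$, up to a relabeling of states. Define
$$L:=\tilde{\mathbb O}^\dagger+\tfrac1S\mathbf 1(\mathbf 1^\top-\mathbf 1^\top\tilde{\mathbb O}^\dagger),\qquad n_o(x):=\frac{\sum_s\tilde{\mathbb O}(o|s)x(s)}{\max_s\tilde{\mathbb O}(o|s)},$$
with $n_o:=1$ for a zero row. For small $\eta$ we have $L\tilde{\mathbb O}=I$ and $\mathbf 1^\top L=\mathbf 1^\top$. Let $\mathcal X$ be the set of probability vectors with all entries at least $\epsilon/2$, and let
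$$\mathcal K:=\Big\{B\in[-2,2]^{S\times S}:\ \mathbf 1^\top Bx\ge\tfrac\epsilon4\ \text{ and }\ Bx\ge\tfrac\epsilon2(\mathbf 1^\top Bx)\mathbf 1\ \text{ for all }x\in\mathcal X\Big\}.$$
It suffices to impose these linear constraints at the $S$ vertices of $\mathcal X$.

**Algorithm 1** `Warm-Started Filter Learning`.

Set $\hat x_1=\mathbf 1/S$. For each $(a,o)$, set $B_{a,o}=\mathbf 1\mathbf 1^\top/S$ and $Q_{a,o}=I_{S^2}$. At each step $t$:

1. For each $o$, predict $1[o_t=o]$ from the features $\hat x_t$ with the Vovk–Azoury–Warmuth forecaster [9]. Project the resulting vector onto the simplex to get $\hat p_t$.
2. Observe $(o_t,a_t)$. Write $B=B_{a_t,o_t}$ and $Q=Q_{a_t,o_t}$, and set $\hat x_{t+1}=B\hat x_t/(\mathbf 1^\top B\hat x_t)$.
3. Once $o_{t+1}$ arrives, and before Line 2 is next executed, let $z_{t+1}$ be column $o_{t+1}$ of $L$. With entrywise division, set
$$\nabla_t=(\mathbf 1-z_{t+1}/\hat x_{t+1})\,\hat x_t^\top/n_{o_t}(\hat x_t).$$
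4. Treating $B$ and $\nabla_t$ as vectors, add $\nabla_t\nabla_t^\top$ to $Q$. Replace $B$ by the $Q$-norm projection of $B-\eta^{-1/2}Q^{-1}\nabla_t$ onto $\mathcal K$. This line runs together with Line 3.

Each step uses only linear algebra and one convex quadratic program of polynomial size.

### 6.1 Error Analysis

**Theorem 6.1.** *Let Assumptions 4.1 and 4.3 hold, and let $\eta=(\alpha\epsilon/(2SO))^C$ for a large enough absolute constant $C$. Under every policy, Algorithm 1 satisfies*
$$\mathcal E_T\le\mathrm{poly}(S,A,O,1/\alpha,1/\epsilon)\log T .$$

The bound has no term proportional to $\eta T$. The estimate $\tilde{\mathbb O}$ supplies coordinates in which the filter contracts, and its inaccuracy causes no lasting bias.

**Corollary 6.2.** *Let Assumptions 4.1–4.3 hold. There are $T_0=\mathrm{poly}(S,A,O,1/\alpha,1/\epsilon)\log T$ and an efficient predictor, using no side information, with the following guarantee. If the first $T_0$ actions form any sequence fixed in advance, and later actions follow any policy, then $\mathcal E_T\le\mathrm{poly}(S,A,O,1/\alpha,1/\epsilon)\log T$.*

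In particular, the models of Theorem 5.1 are easy under every action sequence fixed in advance. Their hardness is caused by feedback.

## 7 Conclusions and Future Directions

Under LWE, the conditions that make spectral learning efficient do not suffice for arbitrary adaptive data. A coarse estimate of the observation matrix restores efficiency, and a short non-adaptive phase provides one.

The hard policy is adversarial and depends on the true model, so our lower bound does not restrict a learner that chooses its own actions. That policy also gives some actions probability zero. We leave open whether hardness persists under an unknown policy that gives every action inverse-polynomial probability at every step.

## Appendix Organization

- Sections A, B and C prove Theorem 5.1, Theorem 6.1 and Corollary 6.2.
- Section D constructs the program and proves Lemma 5.2.
- Section E proves the two propositions of Section 4.

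## A Proof of Theorem 5.1

Here poly means a polynomial in $n$ that does not depend on $v$, on $T$ or on the predictor. We call the program of Lemma 5.2 the *secret* program.

### A.1 The POMDP

**States.** The *public* program chooses $(i,i')\in[H]^2$ uniformly in layer $0$, and stores $w_i$ and $w_{i'}$ when it reads them. We keep only its reachable states. Let $\phi_j(w)$ be its distribution in layer $j$.

Every monomial of degree at most two in $w_1,\dots,w_j$ is a linear function of $\phi_j(w)$. By Lemma 5.2(a), the inert distribution of the secret program is therefore $U\phi_j(w)$. Here $U$ is block diagonal over layers and has entries bounded by poly.

The POMDP contains the states of both programs, and starts each program with probability $1/2$. Its inert and live distributions after reading $w_{\le j}$ are $\frac12(U\phi_j,\phi_j)$ and $\frac12(U\phi_j+e_j,\phi_j)$. The matrix
$$\Lambda=\begin{pmatrix}I&-U\\0&I\end{pmatrix}$$
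maps them to
$$\tfrac12(0,\phi_j)\qquad\text{and}\qquad\tfrac12(e_j,\phi_j).\tag{1}$$
Its inverse is obtained by changing the sign of $U$, so $\sigma_S(\Lambda)\ge1/\mathrm{poly}$.

Let $\mu$ be the inert distribution averaged over a uniform layer and a uniform word. Every entry of $\mu$ is at least $1/\mathrm{poly}$. We take $\nu=\mu$. A *restart* redraws the state from $\mu$.

**Observations.** Put $\bar H=n(H+1)$ and $\gamma=1/(4\bar H)$. Fix a power of two $\kappa\ge1/\mathrm{poly}$ such that $\kappa|\Lambda_{us}|\le1/4$ for all states $u,s$ and all keys. The observations are $\bot$ and the pairs $(u,\ell)$ of a state and a sign:
$$\mathbb O(\bot|s)=1-\gamma,\qquad\mathbb O((u,\ell)|s)=\frac{\gamma}{2S}(1+\ell\kappa\Lambda_{us}).$$
Subtracting row $(u,-)$ from row $(u,+)$ gives row $u$ of $(\gamma\kappa/S)\Lambda$. Hence $\sigma_S(\mathbb O)\ge\gamma\kappa\,\sigma_S(\Lambda)/(\sqrt2S)\ge1/\mathrm{poly}$.

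**Actions.** There is an action `reset`, and an action `read`$(j,\sigma)$ for each symbol $\sigma$ allowed in position $j$. Their transition matrices have the form
$$\mathbb T=(1-\gamma)\frac{I+\Pi}{2}+\gamma\mu\mathbf 1^\top.$$
For `reset`, $\Pi$ sends every state to the live distribution of layer $0$. For `read`$(j,\sigma)$, $\Pi$ advances the states of layer $j-1$ as the programs do on $\sigma$, and fixes all other states. In both cases $\Pi^2=\Pi$. Thus $\mathbb T^{-1}=(2I-\Pi)(I-\gamma\mu\mathbf 1^\top)/(1-\gamma)$, which has $\ell_1$ operator norm at most $9$.

There is also an action `ack`$(u,\ell)$ for each observation $(u,\ell)$. It keeps state $s$ with probability
$$d_s=\frac1{2(1+\ell\kappa\Lambda_{us})}\in\big[\tfrac25,\tfrac23\big]$$
and restarts otherwise. Its matrix is $\mathrm{diag}(d)+\mu(\mathbf 1-d)^\top$. The denominator in the Sherman–Morrison formula is at least $1$, so the inverse has $\ell_1$ operator norm at most $\frac52+\frac52\cdot\frac32<9$.

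Every transition matrix therefore has $\sigma_S\ge1/(9\sqrt S)$ and entries at least $\gamma\min_s\mu(s)$. Assumptions 4.1–4.3 hold with inverse-polynomial constants.

### A.2 The Policy and Its Simulation

The policy works in rounds. Each round draws a fresh $w\sim\mathcal W_v$ and prepares a script of $\bar H$ actions: `reset` repeated $n$ times, then each `read`$(j,w_j)$ repeated $n$ times, in order of $j$. On observing $\bot$, the policy plays the next scripted action. On observing $(u,\ell)$, it plays `ack`$(u,\ell)$ and ends the round. A round also ends when its script is completed. The *log* consists of observations, actions and decision rules.

**Lemma A.1.** *For polynomial $T$, the log can be generated in polynomial time, up to negligible total variation, from one independent probe per round and no other access to $v$.*

*Proof.* From state $s$, the probability of observing $(u,\ell)$ and then keeping the state is $\gamma/(4S)$. The probability of observing it and then restarting is $\frac{\gamma}{4S}(1+2\ell\kappa\Lambda_{us})$. Each step therefore has one of three types, with probabilities independent of $s$:

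- With probability $1-\gamma$, the observation is $\bot$. A coin of bias $\gamma$ decides whether to restart. If there is no restart, a fair coin chooses between $I$ and $\Pi$.
- With probability $\gamma/2$, the observation is a uniform $(u,\ell)$ and the state is kept.
- With probability $\gamma/2$, a *reading* occurs: $u$ is uniform, $\ell$ has mean $2\kappa\Lambda_{us}$, and the state restarts.

Draw in advance all types, indices $u$ and coins, together with the layer and word used by each draw from $\mu$. This *skeleton* is independent of $v$ and of the policy's words. It determines the rounds and the layer at every time. We discard the event that $n$ consecutive fair coins choose $I$, which has probability at most $T2^{-n}$.

A *run* begins at time $1$ and whenever the state is redrawn. It is live if it begins with the matrix $\Pi$ of `reset`, and inert otherwise. Given the skeleton and the words, runs are independent. Each has at most one reading, since a reading ends it.

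By (1), the sign in a reading of a run in layer $j$ has mean $\kappa\phi_j(u)$ if $u$ is a public state of that layer. It has mean $\kappa e_j(u)$ if the run is live and $u$ is a secret state of that layer. We call a reading of this second kind *sensitive*. In all other cases the mean is $0$. Signs that are not sensitive can thus be generated from the skeleton and the logged actions.

A live run reads only the word $w$ of the round in which it begins, because it cannot survive a later block of $n$ resets. If it survives the block of actions for $w_i$, it has reached layer $i$. Hence, when it has a reading in layer $j$, the log contains no symbol of $w$ beyond $w_{j+1}$, even in the decision rules. No further symbol of $w$ appears afterwards.

Finally, among the runs that begin with a reset in a given round, at most one has a reading, because no reset of that round follows a reading. We generate a round with a sensitive reading by the corresponding probe. For every other round, we probe $u^*$ and discard the sign. $\square$

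### A.3 The Prediction Error

Take $v$ uniform. Let $X_t=\ell$ if $o_t=(u^*,\ell)$, and $X_t=0$ otherwise. Define
$$\psi_t=p_t(u^*,+)-p_t(u^*,-)=\frac{\gamma\kappa}{S}(\Lambda\bar b_t)(u^*),$$
and let $\hat\psi_t$ be the same difference for $\hat p_t$. Consider the statistic $\Psi=\frac1T\sum_t\hat\psi_tX_t\in[-1,1]$.

**The statistic has negligible mean.** Generate the log by Lemma A.1, answering probes with the simulator of Lemma 5.2(c). Run the predictor, and accept with probability $(1+\Psi)/2$, using $\Psi=0$ on a discarded skeleton.

With LWE samples, the log is negligibly far from the real one. With uniform pairs, every sign reported with $u^*$ is fair and independent of the preceding log, so $\Psi$ has mean zero. By Assumption 2.1, $\mathbb E\Psi$ is negligible for the real log.

For the real log, $\mathbb E[\hat\psi_tX_t]=\mathbb E[\hat\psi_t\psi_t]$. Also
$$2\hat\psi_t\psi_t\ge\psi_t^2-(\hat\psi_t-\psi_t)^2\ge\psi_t^2-2\|\hat p_t-p_t\|_2^2 .$$
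Averaging over keys and words, we obtain
$$\mathcal E_T\ge\tfrac12\sum_t\mathbb E\psi_t^2-T\,\mathbb E\Psi.\tag{2}$$

**The true filter has a signal.** Suppose that step $t$ immediately follows a completed script with word $w$. Since $\bot$ is uninformative, $\bar b_t$ is obtained by applying the script's transition matrices to an earlier belief. Expand this product according to the restart coins and the fair coins.

Except for negligible total weight, each term is either a mixture of inert distributions or the live distribution in layer $H$. The live terms have weight at least $(1-\gamma)^{\bar H}-\bar H2^{-n}\ge1/2$. By (1),
$$|\psi_t|\ge\frac{\gamma\kappa}{4S}|e_H(w)(u^*)|-n^{-\omega(1)}.$$
A round lasts at most $\bar H$ steps. It is completed with probability at least $3/4$, independently of its word. For $T\ge2\bar H$, the expected number of such steps $t\le T$ is therefore at least $T/(4\bar H)$. Lemma 5.2(b), Jensen's inequality and (2) give $\mathcal E_T\ge T/\mathrm{poly}$.

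By averaging, this bound holds for some fixed key and some fixed list of words. The policy is now a deterministic function of the observations.

### A.4 A Belief-Based Policy

We claim that, for generic parameters, distinct observation strings of length at most $T$ lead to distinct beliefs under this policy. Beliefs are rational functions of the parameters. It is enough to find, for each pair of strings, one parameter choice that separates them.

Let state $1$ be absorbing and have initial mass $1/2$. Under every action, let each other state move to state $1$ with probability $1/2$ and otherwise stay. Give these other states a common emission law, and put $r_o=\mathbb O(o|1)/\mathbb O(o|2)$. The attainable vectors $r$ contain an open set.

The posterior odds of state $1$ satisfy $y_1=r_{o_1}$ and $y_t=r_{o_t}(2y_{t-1}+1)$. The monomials of $y_t$ are $r_{o_i}\cdots r_{o_t}$ for $i\le t$, and they determine the string. Distinct strings thus give distinct polynomials, which proves the claim.

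Perturb the hard POMDP to such generic parameters. The belief then determines the observation string, so the policy and its decision rules are realized by a map $\pi(b_t)$. The error $\mathcal E_T$, the singular values and the transition entries are continuous in the parameters. A small enough perturbation loses at most a factor of two in each. Choosing $P$ larger than all the polynomials above completes the proof. $\square$

## B Proof of Theorem 6.1

In this section, poly is a polynomial in $S,O,1/\alpha,1/\epsilon$ that does not depend on $\eta$. We write $\vartheta$ for any quantity of absolute value at most $\mathrm{poly}\cdot\sqrt\eta$. Taking $C$ large makes each occurrence smaller than $\epsilon/100$. We write $R_T$ for any bound of the form $\mathrm{poly}(S,A,O,1/\alpha,1/\epsilon,1/\eta)\log T$.

**Coordinates.** Let $W=L\mathbb O$ and $x_t=W\bar b_t$. Then $\mathbf 1^\top W=\mathbf 1^\top$ and $\|W-I\|\le\mathrm{poly}\cdot\eta$. For $t\ge2$ we have $\bar b_t\ge\epsilon\mathbf 1$, so $x_t\in\mathcal X$. The conditional mean of $z_t$ is $x_t$. For $x\in\mathcal X$, the vector $W^{-1}x$ is a distribution with entries at least $\epsilon/4$.

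Put $d_o=\max_s\mathbb O(o|s)$. For observations with $d_o>0$, define
$$B^*_{a,o}=W\,\mathbb T_a\,\mathrm{diag}(\mathbb O(o|\cdot))\,W^{-1}/d_o .$$
The preceding facts give $B^*_{a,o}\in\mathcal K$. With $B^*=B^*_{a_t,o_t}$, let
$$F_t=\frac{B^*\hat x_t}{\mathbf 1^\top B^*\hat x_t},\qquad\rho_t=\frac{\mathbf 1^\top B^*\hat x_t}{n_{o_t}(\hat x_t)}\in\Big[\frac\epsilon4,\frac2\epsilon\Big].$$
Thus $F_t$ is the exact filter update applied to $\hat x_t$. Call $o$ *rare* if $d_o<\sqrt\eta$. If $o_t$ is not rare, then $\rho_t=1+\vartheta$. Define
$$V_t=\mathrm{KL}(x_t\|\hat x_t)\quad(t\ge2),\qquad U_t=\mathrm{KL}(x_{t+1}\|F_t)\quad(t\ge1).$$

**Comparison with the exact update.** Let $B_t$ be the matrix used in Line 2, and let $r_t=\langle\nabla_t,B_t-B^*\rangle$. Since $\mathbf 1^\top z_{t+1}=1$, we have $\langle\nabla_t,B_t\rangle=0$. Hence
$$r_t=\rho_t\sum_s z_{t+1}(s)\Big(\frac{F_t(s)}{\hat x_{t+1}(s)}-1\Big).$$
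Take the expectation over $o_{t+1}$ and use $y-1\ge\log y$. Together with Pinsker's inequality, this gives
$$\mathbb E[r_t\mid o_{\le t},a_{\le t}]\ge\rho_t(V_{t+1}-U_t),\qquad r_t^2\le\mathrm{poly}\cdot(V_{t+1}+U_t).\tag{3}$$

We now use the Online Newton Step argument [13]. If $B_t^+$ and $Q$ are the matrices after Line 4, the projection property gives
$$\|B_t^+-B^*\|_Q^2\le\|B_t-B^*\|_Q^2-2\eta^{-1/2}r_t+\eta^{-1}\|\nabla_t\|_{Q^{-1}}^2 .$$
Sum over the steps with a fixed pair $(a_t,o_t)$. The squared norms in the last term sum to at most $S^2\log(1+T\max_t\|\nabla_t\|^2)$. Therefore $\sum r_t\le\frac{\sqrt\eta}{2}\sum r_t^2+R_T$. By (3), over the same steps,
$$\mathbb E\sum(\rho_t-|\vartheta|)V_{t+1}\le\mathbb E\sum(\rho_t+|\vartheta|)U_t+R_T .$$
Insert the bounds on $\rho_t$ for each pair separately, and then sum over pairs:
$$\sum_{t=1}^{T-1}\mathbb EV_{t+1}\le\sum_{t=1}^{T-1}\mathbb E\Big[\Big(1+\vartheta+\frac{24}{\epsilon^2}1[o_t\text{ rare}]\Big)U_t\Big]+R_T.\tag{4}$$

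**Contraction.** For distributions $b,b'$ with entries at least $\epsilon/4$, the identity
$$\mathrm{KL}(b\|b')=\int_0^1(1-\theta)\sum_s\frac{(b(s)-b'(s))^2}{\theta b(s)+(1-\theta)b'(s)}\,d\theta$$
shows that $\mathrm{KL}(Wb\|Wb')=(1+\vartheta)\mathrm{KL}(b\|b')$.

Fix $t\ge2$, and take $b=\bar b_t$ and $b'=W^{-1}\hat x_t$. Let $b^o$ and $b'^o$ be their posteriors given observation $o$. By the chain rule, $\sum_op_t(o)\mathrm{KL}(b^o\|b'^o)\le\mathrm{KL}(b\|b')$.

Each $\mathbb T_a$ is a mixture of a stochastic matrix and the uniform kernel, with weight $\epsilon$ on the latter. By convexity and data processing, it contracts relative entropy by a factor $1-\epsilon$. However $a_t$ is chosen, it follows that
$$\mathbb E[U_t\mid o_{<t},a_{<t}]\le(1-\epsilon+\vartheta)V_t.\tag{5}$$

We also need a pointwise bound. The ratio $b^o(s)/b'^o(s)$ equals $(b(s)/b'(s))\,\mathbb E_{b^o}[b'/b]$, which is within $\mathrm{poly}\cdot\|b-b'\|_1$ of $1$. Bounding relative entropy by the $\chi^2$ divergence gives $U_t\le\mathrm{poly}\cdot V_t$. A rare observation has conditional probability at most $O\sqrt\eta$. The rare term in (4) therefore contributes only $\vartheta\,\mathbb EV_t$.

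**Final bound.** Since $U_1\le\log(2/\epsilon)$, inequalities (4) and (5) yield
$$\sum_{t=2}^T\mathbb EV_t\le(1-\epsilon/2)\sum_{t=2}^T\mathbb EV_t+R_T .$$
Thus $\sum_t\mathbb EV_t\le R_T$.

For features of norm at most $1$ and targets in $[0,1]$, the forecaster in Line 1 has square-loss regret at most $\|\theta\|_2^2+S\log(1+T)$ against any linear predictor $\theta$ [9]. Compare it with the rows of $\mathbb OW^{-1}$, and use $p_t=\mathbb OW^{-1}x_t$. Projection onto the simplex cannot increase the distance to $p_t$, so
$$\mathcal E_T\le\sum_t\mathbb E\|\mathbb OW^{-1}(\hat x_t-x_t)\|_2^2+R_T .$$
By Pinsker's inequality, the right side is again of the form $R_T$. Since $1/\eta$ is a fixed polynomial, the theorem follows. $\square$

## C Proof of Corollary 6.2

We use the following form of robust tensor decomposition [1, 6]. Suppose that an $O\times O\times O$ tensor is a sum of $S$ rank-one terms, and that its three factor matrices have all $S$ singular values in $[1/R,R]$. Then entrywise error $\eta'/\mathrm{poly}(R,O)$ suffices to recover the terms to error $\eta'$, up to order. The algorithm succeeds with probability $1-\delta$ in time $\mathrm{poly}(R,O,1/\eta',\log(1/\delta))$.

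Divide the first $T_0$ steps into windows of length $g+3$, and keep the last three observations of each window. Let $(a,a')$ be the most frequent pair of actions between these three observations. It occurs in $N\ge\lfloor T_0/(g+3)\rfloor/A^2$ windows.

Because the actions are fixed in advance, the average law of the triples in these windows is
$$\sum_s\big[\mathbb O\,\mathrm{diag}(\bar b)\,\mathbb T_a^\top\big]_s\otimes[\mathbb O]_s\otimes[\mathbb O\mathbb T_{a'}]_s .$$
Here $[\cdot]_s$ is column $s$, and $\bar b\ge\epsilon\mathbf 1$ is the average law of the first of the three states. As in [23], averaging changes only the first factor. The three factors have smallest singular values at least $\alpha^2\epsilon$, $\alpha$ and $\alpha^2$.

Given the earlier windows, the law of each triple is within $(1-\epsilon)^g$ of its unconditional law in total variation. By Azuma's inequality, with probability $1-1/(2T)$ the empirical tensor has entrywise error at most $(1-\epsilon)^g+\mathcal O(\sqrt{\log(OT)/N})$.

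Each rank-one term has total mass at least $\epsilon$, and its normalized second marginal is a column of $\mathbb O$. Take $g=\mathrm{poly}$ and $T_0=\mathrm{poly}\cdot\log T$. After projecting the estimated columns onto the simplex, we obtain the accuracy required by Theorem 6.1 with probability $1-1/T$.

Apply that theorem to the remaining steps, conditionally on the prefix. The prefix costs at most $2T_0$, and the failure event costs at most $2$. $\square$

## D Auxiliary Results for the Proof of Theorem 5.1

This section proves Lemma 5.2. Set
$$Z=2(nq+1)(1+n^2q^2),\qquad\Gamma=qZ,\qquad N=512n\Gamma^2,\qquad K=(n+1)N.$$
The program has $K$ cycles, grouped into blocks $i=0,\dots,n$ of $N$ cycles each. For a cycle $k$ in block $i$, put $c_k=2^{i-n}/(8N)$. Then $\sum_kc_k\le1/4$.

### D.1 The Program

A state consists of its layer, a *location* and a *workspace* $(g,r)\in[5]\times\mathbb Z_q$. Define
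$$\omega(g,r)=1[(g,r)=(1,0)]-1[(g,r)=(2,0)].$$
A location has *mass* $M$ and *amplitude* $z$ if its states have probabilities $(M+z\omega(g,r))/(5q)$. Applying $\tau=(12)(34)$ to $g$ negates the amplitude.

Both starting distributions give mass $1/2$ to each of two locations, `ref` and `main`. The inert amplitudes are zero. The live amplitudes are $1/2$ at `ref` and $2^{-n}$ at `main`.

**Encrypted signs.** Assign the $120$ permutations of $[5]$ the codewords $0,\lfloor q/120\rfloor,\dots,119\lfloor q/120\rfloor$. Nearest-codeword decoding modulo $q$ corrects every error drawn from $\chi$. A polynomial length $J$ will be fixed in Section D.3.

To encrypt a sign $\sigma$, choose permutations $\varrho_1,\dots,\varrho_J$, called *pieces*. They are uniform subject to $\varrho_J\cdots\varrho_1$ being the identity if $\sigma=+1$, and $\tau$ if $\sigma=-1$. For each piece, take a fresh LWE sample and add the codeword to its last coordinate. Write the resulting pair $(x,y)$ as the symbols $x_1,\dots,x_n,y,x_1,\dots,x_n$.

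The stage Decrypt(location) reads such symbols and changes the workspace only at that location. On the first copy of $x_i$, it adds $v_ix_i$ to $r$. On $y$, it applies to $g$ the permutation decoded from $y-r$. On the second copy of $x_i$, it subtracts $v_ix_i$ from $r$. Every step permutes the workspace, whatever symbols are read. On an encryption of $\sigma$, the stage multiplies the amplitude by $\sigma$.

**Stages.** The program begins with Decrypt(`main`), which we call stage $0$. Cycle $k$ then has five stages. Changes of location preserve the workspace unless stated otherwise.

1. *Split.* Read $h=(y,x_1,\dots,x_n)$, with $0\le y<nq$ and $0\le x_i<q$. On $y$, move from `main` to counter $d\in\{0,\dots,nq\}$ with probability $(1+(y-d)^2)/Z$. Otherwise move to `bulk`, which has probability at least $1/2$. On $x_i$, move counter $d$ to $d-v_ix_i$ if this lies in $\{0,\dots,(n-i)q\}$, and to `bulk` otherwise. The single remaining counter is called `spot`.
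2. *Decrypt*(`bulk`).
3. *Shift.* Read a sign $\xi$. Move mass $c_k$ from `ref` to `spot`, applying $\tau$ to the moved workspace if $\xi=+1$. The moving probability is $c_k/(\frac12-\sum_{i<k}c_i)$.
4. *Decrypt*(`spot`).
5. *Merge.* Read a dummy symbol and move `bulk` and `spot` to `main`.

After $x_i$ is read, counter $d$ holds the fraction
$$\Big(1+\big(y-d-\textstyle\sum_{l\le i}v_lx_l\big)^2\Big)\big/Z$$
of the mass and of the amplitude that entered the split. In particular, `spot` receives the fraction
$$m(h)=(1+\Delta(h)^2)/Z,\qquad\Delta(h):=y-\langle v,x\rangle\in\mathbb Z .$$
In the live distribution, the amplitude of `ref` always equals its mass. Hence Shift adds $-c_k\xi$ to the amplitude of `spot`.

**Proof of (a).** In the inert distribution, the workspace is uniform at every location on every word. The mass entering cycle $k$ is the constant $\frac12+\sum_{i<k}c_i$. By the counter formula, all masses are quadratics in the current block $h$ with polynomially bounded coefficients. Each is at least $1/(2Z)$. $\square$

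### D.2 The Distribution of Words

Draw $h_1,\dots,h_K$ independently and uniformly. Regarding $\chi$ as a distribution modulo $q$, define
$$D(h)=q\,\chi(\Delta(h)\bmod q),\qquad G(h)=\frac{D(h)-2}{m(h)} .$$
Then $|G|\le\Gamma$. Every value of $\Delta$ has probability at most $1/(nq)$, and the value $0$ has exactly this probability. Since $q\chi(0)\ge9$ and $\sum_{i\in\mathbb Z}(1+i^2)^{-1}<4$,
$$\mathbb EG\ge\frac{Z}{nq}(9-8)\ge1.$$

Let $\mathcal G$ be the event that, in every block and for every $l\le N$, the first $l$ values of $G(h_k)$ sum to at least $l-N/16$. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le Ke^{-n}$. On $\mathcal G$, define positive numbers by
$$\delta_1=2^{-n},\qquad\delta_{k+1}^2=\delta_k^2+2c_k^2G(h_k).$$
Suppose that a block with constant $c$ starts with $\delta^2\ge Nc^2/4$, as the first block does. Then $\delta^2\ge Nc^2/8$ throughout the block, and it ends with $\delta^2\ge Nc^2=N(2c)^2/4$. By induction the definition is valid, and
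$$\delta_k\ge8\Gamma c_k,\qquad\delta_{K+1}\ge1/(8\sqrt N).\tag{6}$$

Given $h=(h_1,\dots,h_K)\in\mathcal G$, draw independent signs $\lambda_k,\lambda'_k$ with means
$$\mathbb E[\lambda_k|h]=-\frac{c_kG(h_k)}{\delta_k},\qquad\mathbb E[\lambda'_k|h]=\frac{\delta_{k+1}}{\delta_k+c_k^2G(h_k)/\delta_k}.\tag{7}$$
The first mean lies in $[-1/8,1/8]$ by (6). The second lies in $(0,1]$, because its denominator is positive and has square $\delta_{k+1}^2+c_k^4G(h_k)^2/\delta_k^2$. Outside $\mathcal G$, use fair signs.

Finally, draw independent fair signs $f_1,\dots,f_{K+1}$, and put
$$\xi_k=f_k\lambda_k,\qquad\sigma_0=f_1,\qquad\sigma_k=f_kf_{k+1}\lambda'_k .$$
A word from $\mathcal W_v$ supplies an encryption of $\sigma_0$ in stage $0$. In cycle $k$ it supplies $h_k$, $\xi_k$ and two independent encryptions of $\sigma_k$.

**Proof of (b).** Let $z_k$ be the live amplitude of `main` before cycle $k$. Then
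$$z_1=\sigma_0 2^{-n},\qquad z_{k+1}=\sigma_k(z_k-c_k\xi_k).\tag{8}$$
The variables $\zeta_k=f_kz_k$ satisfy $\zeta_1=2^{-n}$ and $\zeta_{k+1}=\lambda'_k(\zeta_k-c_k\lambda_k)$. Thus $\zeta_k$ depends only on $(\lambda_i,\lambda_i')_{i<k}$. By (7) and induction,
$$\mathbb E[\zeta_k|h]=\delta_k\quad\text{on }\mathcal G.\tag{9}$$
Let $u^*$ be the state at `main` with workspace $(1,0)$ in the last layer. Then $e_H(w)(u^*)=z_{K+1}/(5q)$. By (6) and (9), $\mathbb E|z_{K+1}|\ge\Pr(\mathcal G)/(8\sqrt N)$. $\square$

### D.3 Simulating a Probe

We prove (c). Fix a state $u$ in layer $j$, with workspace $(g,r)$. The simulator first samples $\ell$ together with part of the word. It then encrypts the remaining signs according to their conditional law, without learning them.

**Step 1: The open data.** Call a decryption stage of cycle $k$ *open* in either of two cases:

- it is Decrypt(`bulk`), $u$ is at `bulk`, and $j$ is one of its layers other than the last;
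- it is Decrypt(`spot`), $u$ is at `spot`, and $j$ is any of its layers.

The layers of a stage are those reached by reading its symbols, so at most one stage is open.

Let $Y$ consist of all the $h_i$ and the signs $\xi_i$ appearing in $w_{\le j+1}$. If a stage is open, $Y$ also contains its sign $\sigma_k$, its pieces and its ciphertexts. Because the $f_i$ are independent and fair, the signs in $Y$ are fair, mutually independent, and independent of $(h,\lambda,\lambda')$.

The description of Decrypt gives
$$e_j(w)(u)=\frac{a\,\varsigma}{5q}\,1[\mathcal L(v)=r].\tag{10}$$
Here $a$ is the amplitude of the location of $u$, taken just before the open stage if there is one. Without an open stage, $\mathcal L=0$ and $\varsigma=\omega(g,0)$. With an open stage, $\mathcal L$ is the linear form modulo $q$ accumulated in the workspace. In that case $\varsigma$ is $+1$ or $-1$ if the pieces decoded so far send $1$ or $2$, respectively, to $g$, and is $0$ otherwise. Both $\mathcal L$ and $\varsigma$ can be computed from $u$ and the open stage, without $v$.

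At `ref`, the amplitude is a known constant. At `main` before the first cycle, $|a|=2^{-n}$. For the other states of cycle $k$, we compute $\mathbb E[a|Y]$ on $\mathcal G$:

- *Before the last layer of Decrypt(`bulk`).* The amplitude is $f_k\zeta_k$ times a function of $(v,h_k)$. The sign $\xi_k$ is not in $Y$. Hence $f_k$ is independent of $(Y,\lambda,\lambda')$, even if $Y$ contains $\sigma_k$, and the mean is $0$.
- *At `bulk` from that layer onward, or at `main` after Merge.* The amplitude is $(1-m(h_k))f_{k+1}\lambda'_k\zeta_k$ or $f_{k+1}\zeta_{k+1}$. No stage is open and $\xi_{k+1}$ is not in $Y$, so the mean is $0$.
- *At `spot` in the last layer of Decrypt(`bulk`).* Now $Y$ contains $\xi_k$, and $a=m(h_k)\xi_k\lambda_k\zeta_k$. By (7) and (9), the mean is $c_k\xi_k(2-D(h_k))$.
- *At `spot` after Shift.* The amplitude is reduced by $c_k\xi_k$, so the mean is $c_k\xi_k(1-D(h_k))$.

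In all cases, on $\mathcal G$ and up to an error of $2^{-n}$,
$$\mathbb E[\ell|Y]=\beta_0+\beta_1\,1[\mathcal L(v)=r]\,(1-D(h_k)).\tag{11}$$
The numbers $\beta_0,\beta_1$ have absolute value at most $1/(5q)$. They can be computed without $v$ or $h_k$.

**Step 2: Sampling $(Y,\ell)$.** If $(x,y)$ is an LWE sample, then $(x',y')=(x-c,\,y+c_0)$ satisfies
$$y'=\langle v,x'\rangle+(\langle c,v\rangle+c_0)+e,$$
and $x'$ is uniform. We can therefore add any chosen affine function of $v$ to the last coordinate of a fresh sample [3]. This transformation maps uniform pairs to uniform pairs.

The simulator generates all of $Y$ except $h_k$ directly, using fresh samples for the open stage. If $\beta_1=0$, it draws any remaining $h_k$ uniformly and draws $\ell$ with mean $\beta_0$. Otherwise it draws $(\ell,\theta,\theta')\in\{\pm1\}\times\mathbb Z_q^2$ with probability
$$\frac1{2q^2}\Big(1+\ell\beta_0+\ell\beta_1\big(1-q\,1[\theta'=0]\big)\Big).$$
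These numbers are nonnegative and sum to one. The simulator takes a sample shifted by $\theta(\mathcal L(v)-r)+\theta'$. It lifts the last coordinate uniformly to $\{0,\dots,nq-1\}$ and uses the result as $h_k$.

If $\mathcal L(v)\ne r$, averaging over $\theta$ makes $h_k$ uniform, since $q$ is prime. Averaging over $\theta'$ then removes the $\beta_1$ term. If $\mathcal L(v)=r$, the density of $h_k$ given $\theta'$ is $q\chi(\Delta(h_k)-\theta')$. Averaging over $\theta'$ gives the joint density
$$\tfrac12\big(1+\ell\beta_0+\ell\beta_1(1-D(h_k))\big).$$
In both cases $Y$ has the correct law and $\ell$ has the mean in (11). The pair $(Y,\ell)$ is therefore correct up to negligible total variation.

**Step 3: The remaining signs have a shallow sampler.** Given $(Y,\ell)$ and $v$, the conditional law of $(\sigma_0,\dots,\sigma_K)$ can be sampled by rejection. One trial proceeds as follows.

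1. Draw $(\lambda,\lambda')$ from its law given $h$.
2. Set $f_i=\xi_i\lambda_i$ for each $\xi_i$ in $Y$. Draw the other $f_i$ as fair signs, except that $f_{k+1}=\sigma_kf_k\lambda'_k$ if a stage is open.
3. Compute all the $\sigma_i$ and the value (10). Accept with probability $(1+\ell\kappa e_j(w)(u))/2\ge1/4$.

The first two lines sample the hidden signs conditionally on $Y$, and the third conditions on $\ell$. Run $n$ trials in parallel and keep the first accepted one. Use $n$-bit uniform numbers for all biased coins. The total error is negligible.

This sampler is a Boolean circuit of polynomial size, fan-in two and depth $\mathcal O(\log n)$. To see this, we list its operations:

- Each $\Delta(h_i)$, the counter fractions and $\mathcal L(v)$ are obtained from iterated sums and products of two integers.
- Each $G(h_i)$ is read from a table indexed by $\Delta(h_i)$. The table has polynomially many entries, written over a common denominator of polynomial bit length.
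- The event $\mathcal G$ and the numbers $\delta_i^2$ are obtained from prefix sums.
- Comparisons with the means in (7) are made by clearing denominators, checking signs and squaring.
- Unrolling (8) expresses $z_k$ as a sum of known constants multiplied by parities of signs.

These are a constant number of rounds of iterated addition, multiplication, comparison, parity and selection. Each round has logarithmic depth.

The circuit uses the open stage only through $\sigma_k$, $\varsigma$ and the $n$ coefficients of $\mathcal L$. We treat these as inputs, together with $\kappa$, $\ell$, $r$, the $h_i$, the revealed $\xi_i$, the random bits, and the indices specifying the formula for $a$. Its depth bound therefore does not depend on $J$.

**Step 4: Encrypting the remaining signs.** The simulator draws the random bits once and fixes every input except $v$. Each $\sigma_i$ is then a known function of $v$, computed in depth $\mathcal O(\log n)$.

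Barrington's theorem [5] states the following. From a Boolean circuit of fan-in two and depth $d$, and any $5$-cycle, one can construct at most $4^d$ permutations of $[5]$, each determined by one input bit. Their product is that cycle when the circuit outputs $1$, and the identity otherwise. The construction takes time polynomial in $4^d$.

Since $\tau$ is a product of two $5$-cycles, we obtain permutations $\varpi_1(v),\dots,\varpi_J(v)$, each determined by one bit of $v$. The product $\varpi_J\cdots\varpi_1$ is $\tau$ if $\sigma_i=-1$, and the identity otherwise. We fix $J=\mathrm{poly}(n)$ large enough for all these sequences and pad with identities. This choice is not circular, by the end of Step 3.

For each stage that is not open, use Kilian's randomization [17]. Draw independent uniform permutations $R_1,\dots,R_{J-1}$, let $R_0=R_J$ be the identity, and put
$$\varrho_l=R_l\,\varpi_l(v)\,R_{l-1}^{-1}.$$
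For every $v$, these pieces are uniform subject to their product. The codeword of $\varrho_l$ depends on one bit of $v$, so it is an affine function of $v$ over $\mathbb Z_q$. The transformation in Step 2 produces its ciphertext from a fresh LWE sample.

By (10), $\ell$ depends on the stages that are not open only through their signs. Conditionally on those signs, $Y$ and $\ell$, the true ciphertexts are thus independent encryptions, exactly as simulated. The simulator outputs $w_{\le j+1}$ and $\ell$, which proves the first claim of (c).

For $u=u^*$, no stage is open and $\beta_0=\beta_1=0$. The sign $\ell$ is fair and independent of the $h_i$ and $\xi_i$. When the samples are uniform pairs, all ciphertext pairs are independent and uniform whatever affine functions were added. Hence $\ell$ is independent of the whole word. $\square$

## E Proofs of the Propositions in Section 4

**Proof of Proposition 4.4.** Let states, observations and actions be signs, let $\nu$ be uniform, and set
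$$\mathbb O(o|s)=\frac{1+\rho os}{2},\qquad\mathbb T_a(s'|s)=\frac{1+s'(\lambda s+\beta a)}{2}.$$
Take $(\rho,\lambda,\beta)=(0.6,\,0.09,\,0.05)$ for the first model and $(0.8,\,0.16,\,-0.05)$ for the second. Both satisfy the assumptions with $\alpha=0.09$ and $\epsilon=0.39$.

Let the policy play the more likely state under $b_t$. The mean of $s_t$ under $\bar b_t$ has absolute value at most $0.21<\rho$, so this policy plays $a_t=o_t$ in both models. Let $y_t$ be the conditional mean of $o_t$. Bayes' rule gives $y_1=0$ and
$$y_{t+1}=\frac{(\lambda+\rho\beta)\,y_t+(\lambda\rho^2+\rho\beta)\,o_t}{1+y_to_t}.$$
In both models the two coefficients are $0.12$ and $0.0624$, so the trajectory laws coincide. By symmetry, each action has probability $1/2$. $\square$

**Proof of Proposition 4.5.** Let $d=\max\{S,O\}$. Every probability vector $p$ of length at most $d$ has a rounding $p'\ge(1-1/T)p$ in the simplex whose entries are multiples of $1/(dT)$. There are at most $(dT+1)^{S+SO+AS^2}$ models on this grid.

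The likelihood of $T$ observations is a sum of products of $2T$ parameters. On every history, the rounded true model therefore has at least $(1-1/T)^{2T}\ge1/16$ times the true likelihood. The Bayesian predictor with a uniform prior on the grid satisfies
$$\sum_t\mathbb E\,\mathrm{KL}(p_t\|\hat p_t)\le\log16+(S+SO+AS^2)\log(dT+1).$$
Pinsker's inequality completes the proof. $\square$
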